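# On the Shape of the Solution Region and of the Efficient Set for Parallel-Machine Problems with Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dense preemptive schedules of $n$ jobs on $m<n$ identical machines fall into $n!$ classes, according to the order in which the jobs finish. We determine how these classes fit together. For arbitrary positive processing times their union, the solution region, is homotopy equivalent to the space of $h$ real numbers no $m+1$ of which are equal. Here $h$ counts the jobs that satisfy an explicit inequality. For equal processing times, on identical or uniform machines and in the unit-time open shop, the Pareto-minimal completion time vectors form a strong deformation retract of the same space with $h=n$. For these problems, therefore, no dominance rule can remove any of its homology. On $m\ge2$ identical machines the retraction exists only if the processing times are equal.

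**Keywords:** parallel-machine problem, unit-time open shop, solution region, efficient set, no-$k$-equal space.

## 1 Introduction

Jobs $J_1,\dots,J_n$, all available at time zero, are to be processed on $m$ machines, where $n>m$. We use the problem names of Bräsel / Shakhlevich [4].

- *Problem A* is $P\mid pmtn\mid F$, with identical machines, processing times $0<p_1\le\dots\le p_n$ and a nondecreasing function $F$ of the completion times.
- *Problem A′* is its special case with equal processing times.
- *Problem B′* is the open-shop problem $O\mid p_{ik}=1,pmtn\mid F$.

A schedule $s$ is a finite sequence of *states* of positive duration, in each of which a fixed set of jobs is processed. Its *completion vector* is $C(s)=(C_1(s),\dots,C_n(s))$. By [4, Theorem 3], Problem B′ has the same completion vectors as Problem A′ with $p_i=m$.

A schedule for Problem A is *dense* if every state contains $\min\{m,u\}$ jobs, where $u$ is the number of unfinished jobs. Following [4], the set $\mathcal S$ of dense schedules is the *solution region*. We write $D$ for the set of their completion vectors.

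A set $R$ of completion vectors is *dominant* if for every completion vector $C$ there is $C'\in R$ with $C'\le C$ componentwise. A completion vector $C$ is *efficient* if there is no other completion vector $C'\le C$. The set $E$ of efficient vectors is the smallest dominant set (see Section 3.1). No part of it can be discarded before $F$ is known, because $C\in E$ is the only optimal vector for maximum lateness with due dates $C$.

In [4] the solution region is split into $n!$ *classes*, each given by a chain $C_{i_1}\le\dots\le C_{i_n}$. After a rearrangement of the states each class is described by a polytope. For Problem A′ with $n=m+1$ this polytope is an $(m-1)$-simplex. We ask what is obtained when the pieces are put together.

The answer involves the *no-$(m+1)$-equal space*
$$X_h=\{x\in\mathbb R^h : \text{no } m+1 \text{ coordinates of } x \text{ are equal}\},$$
which was introduced in the study of decision trees by Björner et al. [2]. Jobs that finish together belong to one state, so every completion vector lies in $X_n$. However, $D$ and $E$ are bounded subsets of $X_n$ of lower dimension. They depend on the processing times, and $E$ is defined by optimality. We show that their homotopy types are nevertheless given by these spaces, for $D$ always and for $E$ when the processing times are equal.

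Section 2 treats Problem A with arbitrary processing times. Call $J_i$ *short* if
$$\sum_{j=1}^n\min\{p_j,p_i\}>m\,p_i .\tag{1}$$
We prove that $\mathcal S$ and $D$ are homotopy equivalent to $X_h$, where $h$ is the number of short jobs. In Section 3 we prove that $E$ is a strong deformation retract of $X_n$ for Problems A′ and B′, and also for equal jobs on uniform machines. Section 4 shows that on $m\ge2$ identical machines this property characterizes equal processing times. Two small cases are worked out in Section 5, and related work is discussed in Section 6.

## 2 The Shape of the Solution Region of Problem A

For $x\in\mathbb R^n$, group the indices with equal coordinates into blocks and order the blocks by increasing value. This gives an ordered partition $B=(B_1,\dots,B_r)$ of $\{1,\dots,n\}$. The *face* $\Phi(x)$ consists of all vectors with the same ordered partition. Its closure is
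$$\overline\Phi(x)=\{y : x_i\le x_j\Rightarrow y_i\le y_j\}.$$
The space $X_n$ is a union of faces, and
$$y\in\overline\Phi(x),\quad 0\le t<1\quad\Longrightarrow\quad(1-t)x+ty\in\Phi(x).\tag{2}$$

We regard a schedule as a step function of time whose values are the 0-1 vectors of its states. On $\mathcal S$ we use the distance $\|s-s'\|_{L^1}+|C(s)-C(s')|$.

### 2.1 Mixtures of dense schedules

Let $s^1,\dots,s^L$ be dense schedules of one class, and let $\alpha_1,\dots,\alpha_L\ge0$ have sum 1. Cut each $s^l$ at its sorted completion times into $n$ pieces, some of which may be empty, and multiply all its durations by $\alpha_l$. The *mixture* runs the first pieces of $s^1,\dots,s^L$, then the second pieces, and so on.

**Lemma 1** *The mixture is a dense schedule with completion vector $c=\sum_l\alpha_lC(s^l)$. It depends continuously on the schedules and the weights. In particular, $D\cap\overline\Phi(x)$ is convex for every $x$.*

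**Proof:** Drop the schedules of weight zero, and renumber the jobs so that the class is $C_1\le\dots\le C_n$. Each job $J_i$ receives $p_i$ units of processing. With $c_0=0$, the $k$-th pieces fill $[c_{k-1},c_k]$, and each of their states consists of $\min\{m,n-k+1\}$ of the jobs $J_k,\dots,J_n$. Thus $J_k$ is not processed after $c_k$.

The state ending at $c_k$ is the last state of a piece $j\le k$ of some $s^l$ whose pieces $j+1,\dots,k$ are empty. Then $C_j(s^l)=C_k(s^l)$, so this state contains $J_k$. Hence $J_k$ finishes at $c_k$, and the mixture is dense.

Continuity holds because cutting, rescaling and shifting of uniformly bounded functions are continuous operations in $L^1$. ∎

### 2.2 A convex model

Let $W=\sum_ip_i$. Denote by $\sigma(x,\tau)$ the sum of the $m$ largest of the numbers $\max\{x_i,\tau\}$, $1\le i\le n$. This function is nondecreasing and convex in $(x,\tau)$. Let $G$ be the set of all $x\in\mathbb R^n$ for which some $\tau$ satisfies
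$$p_i\le x_i\le p_i+\tau\quad(1\le i\le n),\qquad\sigma(x,\tau)\le W.\tag{3}$$
Define $G^\circ$ in the same way with all inequalities strict. Then $G$ is convex, $G^\circ$ is open, and
$$x\in G,\quad z\in G^\circ,\quad0\le\theta<1\quad\Longrightarrow\quad z+\theta(x-z)\in G^\circ.\tag{4}$$

**Lemma 2** *We have $D\subseteq G$. Every face that meets $G^\circ\cap X_n$ also meets $D$.*

**Proof:** 1. Let $C\in D$, and let $\tau$ be its $m$-th largest coordinate. At time $t$ exactly $\min\{m,|\{i:C_i>t\}|\}$ machines are busy. Integration over $t$ gives $\sigma(C,\tau)=W$. After time $\tau$ all unfinished jobs are processed without interruption, so $C_i\le p_i+\tau$. Clearly $C_i\ge p_i$. Thus $C\in G$.

2. Let $x\in G^\circ\cap X_n$, and increase the corresponding $\tau$ until $\sigma(x,\tau)=W$. The inequalities $p_i<x_i<p_i+\tau$ remain valid. The $m$ largest coordinates of $x$ have sum less than $W$, so fewer than $m$ coordinates are at least $\tau$. Hence $W=m\tau+\sum_i(x_i-\tau)^+$, where $a^+=\max\{a,0\}$. The numbers $u_i=p_i-(x_i-\tau)^+$ therefore satisfy
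$$0<u_i<\tau,\qquad\sum_iu_i=m\tau.\tag{5}$$

Let $B_1,\dots,B_r$ be the blocks of $x$, with values $y_1<\dots<y_r$. Let $q$ be the last index with $y_q\le\tau$, and put $U_k=B_k\cup\dots\cup B_r$. Since $|B_k|\le m$, there are sets $S_k$ with
$$B_k\subseteq S_k\subseteq U_k,\qquad|S_k|=\min\{m,|U_k|\}.$$
For $k>q$ we have $S_k=U_k$. Form the sequence of states $S_1,\dots,S_r$, giving $S_k$ the duration $\varepsilon>0$ if $k\le q$ and $y_k-\max\{y_{k-1},\tau\}$ if $k>q$. The work of $J_i$ not done in these states is
$$u_i(\varepsilon)=u_i-\varepsilon\,|\{k\le q:i\in S_k\}|.$$
By (5), for small $\varepsilon$ we have $0<u_i(\varepsilon)<\frac1m\sum_ju_j(\varepsilon)$ for all $i$. McNaughton's wrap-around rule [10] therefore schedules this work so that all machines are busy until a common finishing time.

Append $S_1,\dots,S_r$ to that schedule. The result is dense, and the jobs of $B_k$ finish at the end of $S_k$. Its completion vector lies in $\Phi(x)$. ∎

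Dividing (1) by $p_i$ shows that the short jobs form an initial segment $J_1,\dots,J_h$. The job $J_{n-m+1}$ is short because $n>m$, so $h\ge n-m+1$. Moreover, with $p=(p_1,\dots,p_n)$,
$$J_i\text{ is short}\iff\sigma(p,p_i)<W.\tag{6}$$
Indeed, both statements are true for $i\le n-m$, and for $i>n-m$ we have $\sigma(p,p_i)=mp_i+W-\sum_j\min\{p_j,p_i\}$.

**Lemma 3** *If $x\in G^\circ$ has $m+1$ equal coordinates, then they all belong to short jobs. There is a point $z\in G^\circ$ with $z_1=\dots=z_h$.*

**Proof:** Let $x_i$ be one of $m+1$ equal coordinates. The sum of the $m$ largest coordinates of $x$ is then $\sigma(x,x_i)$, and this sum is less than $W$. Since $x\ge p$, we get $\sigma(p,p_i)<W$. So $J_i$ is short by (6).

For the second claim take $z_i=\max\{p_i,p_h\}+\varepsilon$ and $\tau=p_h+\varepsilon$. Then $p_i<z_i<p_i+\tau$, and $\sigma(z,\tau)=\sigma(p,p_h)+m\varepsilon<W$ for small $\varepsilon>0$. ∎

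### 2.3 The homotopy type

**Theorem 1** *For Problem A with $n>m$ and $h$ short jobs, both maps*
$$\mathcal S\longrightarrow D\longrightarrow X_h,\qquad s\longmapsto C(s)\longmapsto(C_1(s),\dots,C_h(s)),$$
*are homotopy equivalences.*

**Proof:** Let $V=X_h\times\mathbb R^{n-h}$, and let $Z$ be the set of all $x\in G$ whose face meets $D$. Lemmas 2 and 3 give
$$D\subseteq Z,\qquad G^\circ\cap V\subseteq Z\subseteq G\cap V.$$
The projection $V\to X_h$ is a homotopy equivalence. It remains to treat the maps $D\to Z$, $Z\to V$ and $\mathcal S\to D$.

1. For every ordered partition $B=(B_1,\dots,B_r)$ whose face meets $D$, fix a dense schedule $s_B$ with $C(s_B)$ in that face. Here $r\ge2$, since $n>m$. Put
$$w_B(x)=\min_{1\le k<r}\Big(\min_{i\in B_{k+1}}x_i-\max_{i\in B_k}x_i\Big)^+.$$
If $w_B(x)>0$, then $C(s_B)\in\overline\Phi(x)$. For $x\in Z$, the weight of the ordered partition of $x$ itself is positive. Thus
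$$\alpha_B(x)=\frac{w_B(x)}{\sum_{B'}w_{B'}(x)},\qquad\kappa(x)=\sum_B\alpha_B(x)\,C(s_B)$$
are continuous on $Z$, and $\kappa(x)\in D\cap\overline\Phi(x)$ by Lemma 1.

The segment from $x$ to $\kappa(x)$ lies in $Z$, by (2) and the convexity of $G$. If $x\in D$, it lies in $D$ by Lemma 1. Hence $\kappa$ is a homotopy inverse of the inclusion $D\to Z$.

2. Take $z$ from Lemma 3, and $\delta>0$ such that the open ball of radius $\delta$ about $z$ lies in $G^\circ$. Since $z_1=\dots=z_h$, the point $z+\theta(x-z)$ lies in $V$ whenever $x\in V$ and $\theta>0$. For $\theta=\theta(x):=\delta/(\delta+|x-z|)$ it also lies in the ball, and hence in $Z$. This defines a continuous map $V\to Z$.

Letting $\theta$ increase from $\theta(x)$ to 1 gives a homotopy to the identity of $V$. By (4), this homotopy keeps the points of $Z$ in $Z$. So the inclusion $Z\to V$ is a homotopy equivalence.

3. For $x\in D$ let $\gamma(x)$ be the mixture of the schedules $s_B$, listed in a fixed order, with weights $\alpha_B(x)$. The schedules of positive weight belong to one class, since their completion vectors lie in $\overline\Phi(x)$. We have $C\circ\gamma=\kappa$, which is homotopic to the identity of $D$ by part 1.

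For $s\in\mathcal S$, the schedules $s$ and $\gamma(C(s))$ belong to one class. Their mixture with weights $1-t$ and $t$ is a homotopy from the identity of $\mathcal S$ to $\gamma\circ C$. ∎

The topology of $X_h$ is known. It is all of $\mathbb R^h$ for $h\le m$. In general it is the complement of finitely many subspaces of codimension $m$, and so it is $(m-2)$-connected. Its cohomology was computed by Björner / Welker [3, Theorem 1.1]. Theorem 1 transfers these facts to the solution region.

**Corollary 1** *Let $n>m\ge2$. The solution region of Problem A is $(m-2)$-connected, and it is contractible if and only if $h\le m$. Its integral cohomology groups are free, and they are nonzero exactly in the degrees $t(m-1)$ with $0\le t\le\lfloor h/(m+1)\rfloor$. The rank in degree $m-1$ is*
$$\sum_{i=m+1}^{h}\binom hi\binom{i-1}m.\tag{7}$$

Since $h\ge n-m+1$, the region is never contractible for $n\ge2m$.

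### 2.4 An example

Let $m=2$. Then $h=n$ if $p_n<p_1+\dots+p_{n-1}$, and $h=n-1$ otherwise. For three jobs, the solution region is homotopy equivalent to a circle if the processing times are the sides of a nondegenerate triangle, and it is contractible otherwise. The first Betti number is 31 for $p=(1,2,3,4,5)$ and 7 for $p=(1,2,3,4,10)$.

## 3 The Efficient Set of Problem A′ and Problem B′

We now allow uniform machines with speeds $v_1\ge\dots\ge v_m>0$. Identical machines are the case $v_1=\dots=v_m=1$.

### 3.1 The inequalities

Call $d\in\mathbb R^n$ *feasible* if $C(s)\le d$ for some schedule $s$. The efficient vectors are exactly the minimal feasible ones.

We recall the known feasibility criterion (see Federgruen / Groenevelt [6]). Amounts of work $a_i\ge0$ fit into an interval of length $\Delta$ if and only if
$$\sum_{i\in A}a_i\le\Delta\,(v_1+\dots+v_{\min\{m,|A|\}})$$
for every set $A$ of jobs (Gonzalez / Sahni [7]). These inequalities define a polymatroid, and rank functions add under sums of polymatroids (Edmonds [5]). Summing over the intervals between consecutive deadlines shows that $d\ge0$ is feasible if and only if
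$$\sum_{i\in A}p_i\le\sum_{k=1}^{\min\{m,|A|\}}v_k\,d_{[k]}(A)\quad\text{for all }A,\tag{8}$$
where $d_{[k]}(A)$ is the $k$-th largest deadline in $A$. The feasible set is therefore closed and bounded below, so $E$ is dominant. Every dominant set contains $E$ by definition.

For the rest of this section all processing times are equal, and we scale them to 1. Let $K=\{x:x_1\le\dots\le x_n\}$. With the convention $x_i=0$ for $i\le0$, put
$$f_j(x)=\sum_{k=1}^mv_k\,x_{j-k+1}-j,\qquad0\le j\le n.$$
Among the sets $A$ of size $j$, the right side of (8) for a sorted vector is least when $A=\{1,\dots,j\}$. So the sorted feasible vectors form the polyhedron
$$Q=\{x\in K:f_1(x)\ge0,\dots,f_n(x)\ge0\}.$$

**Lemma 4**

*(a) A point $x\in Q$ is efficient if and only if, for every $i$ with $i=1$ or $x_{i-1}<x_i$, there is an index $j\le n$ with $i\le j\le i+m-1$ and $f_j(x)=0$.*

*(b) If $x\in K$, $x_1\ge0$ and $x_a=\dots=x_b$, then the sequence $f_{a-1}(x),\dots,f_b(x)$ is concave.*

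**Proof:** (a) If the condition fails for $i$, then $x_i$ can be decreased slightly within $Q$.

Conversely, suppose that a feasible vector other than $x$ lies below $x$. Its sorted version $x'$ satisfies $x'\in Q$, $x'\le x$ and $x'\ne x$. Let $i$ be the first index with $x'_i<x_i$. Then $i=1$ or $x_{i-1}=x'_{i-1}\le x'_i<x_i$. For $i\le j\le\min\{n,i+m-1\}$ we have $f_j(x)>f_j(x')\ge0$. So the condition fails.

(b) With $v_{m+1}=0$ we have
$$f_j(x)-f_{j-1}(x)=\sum_{k=1}^m(v_k-v_{k+1})(x_j-x_{j-k})-1.$$
For $a\le j\le b$ the value $x_j$ is constant and $x_{j-k}$ is nondecreasing in $j$. So these differences are nonincreasing. ∎

### 3.2 Efficient vectors with prescribed ties

For $T\subseteq\{1,\dots,n-1\}$ let
$$K_T=\{x\in K:x_i=x_{i+1}\text{ for all }i\in T\},\qquad Q_T=Q\cap K_T,\qquad E_T=E\cap K_T.$$
The prescribed ties split $\{1,\dots,n\}$ into consecutive blocks $\{a_k,\dots,b_k\}$, $1\le k\le r$. Call $T$ *admissible* if each block has at most $m$ elements.

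We want to move $Q_T$ continuously onto $E_T$. This cannot be done by decreasing coordinates. For example, on three identical machines the vector $(1.2,\,1.2,\,1.4,\,1.4)$ is minimal in $Q_{\{1,3\}}$. It is not efficient, because $(1,\,1.2,\,1.4,\,1.4)$ is feasible. Some jobs must therefore be delayed, and this must not spoil the jobs already treated.

Fix an admissible $T$, and describe a point of $K_T$ by its block values $y_1\le\dots\le y_r$. Write $g_k=f_{b_k}$. This is an affine function of $y_1,\dots,y_k$ in which $y_k$ has a positive coefficient. The inequality $g_1\ge0$ implies $y_1>0$, so Lemma 4(b) gives
$$Q_T=\{y:y_1\le\dots\le y_r,\ g_1\ge0,\dots,g_r\ge0\}.$$
This polyhedron is nonempty, as it contains all large constant vectors.

Let $\lambda(k)$ be the largest $l$ with $b_l\le a_k+m-1$. The function $\lambda$ is nondecreasing, and $\lambda(k)\ge k$ because $T$ is admissible. The coefficient of $y_k$ in $g_l$ is positive for $k\le l\le\lambda(k)$. We call block $k$ *pinned* if at least one of the following holds:

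i) $k>1$ and $y_k=y_{k-1}$;

ii) $g_l=0$ for some $l$ with $k\le l\le\lambda(k)$.

**Algorithm 1: Moving a point of $Q_T$ into $E_T$**

S1: **for** $k:=1$ **to** $r$ **do begin**

S2:  replace $y_k$ by the least number for which $y_k\ge y_{k-1}$ (if $k>1$) and $g_k,\dots,g_{\lambda(k)}\ge0$;

S3:  **for** $l:=\lambda(k)+1$ **to** $r$ **do** increase $y_l$ by the least nonnegative amount for which $y_l\ge y_{l-1}$ and $g_l\ge0$;

**end.**

**Lemma 5** *For admissible $T$, Algorithm 1 defines a continuous map $Q_T\to E_T$ that is the identity on $E_T$. In particular, $E_T$ is nonempty and closed.*

**Proof:** 1. We show that a point of $Q_T$ is efficient if and only if all its blocks are pinned. Sufficiency is immediate from Lemma 4(a).

For necessity, take an efficient point and a block $k$ for which i) fails. By Lemma 4(a), $f_j=0$ for some $j$ with $a_k\le j\le a_k+m-1$. Let $j$ lie in block $l\ge k$. If $j=b_l$, then ii) holds.

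Otherwise the nonnegative concave sequence $f_{a_l-1},\dots,f_{b_l}$ vanishes at an interior index, and so it vanishes identically. If $l=k$, this gives $g_k=0$. If $l>k$, it gives $g_{l-1}=0$, and $b_{l-1}<j$ shows that $k\le l-1\le\lambda(k)$. In both cases ii) holds.

2. Every assignment in the algorithm is a maximum of finitely many affine functions of the current values. So the output depends continuously on the input.

Suppose that round $k$ starts at a point of $Q_T$ whose blocks $1,\dots,k-1$ are pinned. Step S2 does not increase $y_k$. It preserves the order of the values and the inequalities $g_l\ge0$ for $l\le\lambda(k)$, and it pins block $k$. Step S3 restores the inequalities $g_l\ge 0$ for $l>\lambda(k)$ and keeps the values sorted. It does not change $y_1,\dots,y_{\lambda(k)}$. So the round ends in $Q_T$ with block $k$ pinned.

If block $k$ was already pinned, the round changes nothing. Suppose it was not, and consider a block $k'<k$. This block is pinned by i), or by an equation $g_l=0$ with $k'\le l\le\lambda(k')\le\lambda(k)$. In the second case $l<k$, since otherwise the same equation would have pinned block $k$. In both cases the pinning equation involves only $y_1,\dots,y_{k-1}$, which do not change. So block $k'$ stays pinned.

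By induction and part 1, the output lies in $E_T$, and the points of $E_T$ are not moved. Finally, $E_T$ is closed because it is the set of fixed points of a continuous map on the closed set $Q_T$. ∎

For the vector in the example above, the algorithm returns $(1,\,1,\,1.5,\,1.5)$.

### 3.3 The deformation retraction

**Theorem 2** *Consider $n$ jobs with equal processing times on $m<n$ identical or uniform machines, or Problem B′ with $m<n$. There is a continuous map $\rho:X_n\to E$ that is the identity on $E$, commutes with permutations of the jobs, and satisfies $\rho(x)\in\overline\Phi(x)$. The homotopy $(1-t)x+t\rho(x)$ is a strong deformation retraction of $X_n$ onto $E$.*

**Proof:** By [4, Theorem 3] it suffices to consider parallel machines. For $x\in K$ let $T(x)=\{i:x_i=x_{i+1}\}$. Then $x\in X_n$ if and only if $T(x)$ is admissible. We first construct $\rho$ on $X_n\cap K$ so that
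$$\rho(x)\in E_{T(x)}.\tag{9}$$

Start with the identity on the closed set $E\cap K$. Then treat the admissible sets $T$ in order of nonincreasing size. When $T$ is reached, $\rho$ is continuous and satisfies (9) on a relatively closed subset $Y$ of $X_n\cap K$. This subset contains $X_n\cap K_{T'}$ for all admissible $T'\supsetneq T$.

By (9), $\rho$ maps $Y\cap K_T$ into $E_T$. Use Tietze's theorem to extend this restriction to a continuous map $X_n\cap K_T\to\mathbb R^n$. Compose the extension with the nearest-point projection onto the convex polyhedron $Q_T$, and then with the map of Lemma 5. The result takes values in $E_T$ and agrees with $\rho$ on $Y\cap K_T$. It therefore extends $\rho$ continuously to $Y\cup(X_n\cap K_T)$. Every new point $x$ has $T(x)=T$, so (9) persists. After the last step, $T=\emptyset$, the map is defined on all of $X_n\cap K$.

For a permutation $\pi$ of the coordinates and $x\in X_n\cap K$, put $\rho(\pi x)=\pi\rho(x)$. This is well defined, since by (9) every permutation that fixes $x$ also fixes $\rho(x)$. The map is continuous on each of the finitely many relatively closed sets $X_n\cap\pi K$, and hence on $X_n$. Since $E$ is invariant under permutations, $\rho$ takes values in $E$ and is the identity on $E$.

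By (9) we have $\rho(x)\in\overline\Phi(x)$. By (2), the homotopy stays in $\Phi(x)\subseteq X_n$ for $t<1$. It ends in $E\subseteq X_n$ and does not move the points of $E$. ∎

**Corollary 2** *Under the assumptions of Theorem 2 the following statements hold.*

*(a) For $m\ge2$, the conclusions of Corollary 1 hold for $E$ with $h=n$. In particular, any two efficient vectors are joined by a path of efficient vectors.*

*(b) $E$ is a retract of every dominant set $R$. Hence each homology group of $X_n$ is a direct summand of the corresponding group of $R$.*

*(c) For Problem A′, $E$ is a strong deformation retract of $D$.*

**Proof:** Part (a) follows from Theorem 2 and [3]. For (b), restrict $\rho$ to $R$ and use $E\subseteq R\subseteq X_n$.

For (c), suppose that a schedule has an idle machine while some unfinished job waits. A small final part of that job can be moved into the idle time, so the completion vector is not efficient. Thus $E\subseteq D$. For $x\in D$, both $x$ and $\rho(x)$ lie in the convex set $D\cap\overline\Phi(x)$, and so the homotopy stays in $D$. ∎

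## 4 On the Necessity of Equal Processing Times

We return to identical machines with arbitrary processing times. If $mp_n<W$, all jobs are short, and by Theorem 1 the solution region has the homotopy type of $X_n$. The efficient set is much more sensitive to the data.

**Theorem 3** *For Problem A with $n>m\ge2$, the inclusion $E\to X_n$ is a homotopy equivalence if and only if $p_1=\dots=p_n$. If at least $m$ jobs are longer than $J_1$, then $E$ is disconnected.*

**Proof:** 1. Let $C\in E$ and $C_j=\min_iC_i$. As in [4, Theorem 1], rearrange the states in $[0,C_j]$ so that those containing $J_j$ come first. No completion time increases, and $J_j$ now finishes at $p_j$. Hence $C_j=p_j$. The continuous function $\min_iC_i$ thus takes finitely many values on $E$, and it is constant on each component.

2. The completion vector $C$ of a dense nonpreemptive schedule $s$ is efficient. Suppose on the contrary that $C(s')\le C$ and $C_i(s')<C_i$, and let $t=C_i-p_i$. In $s$ all machines are busy during $[0,t]$, and the work of $J_j$ remaining at time $t$ is $\min\{p_j,(C_j-t)^+\}$. In $s'$ the remaining work of each job is at most this amount, and for $J_i$ it is smaller. So $s'$ performs more than $mt$ units of work in $[0,t]$, which is impossible.

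A dense nonpreemptive schedule may begin with any $m$ jobs. Therefore $\min_iC_i$ takes the value $p_1$ on $E$. If $m$ jobs are longer than $J_1$, it also takes a larger value, and $E$ is disconnected by part 1.

3. For equal processing times the inclusion is a homotopy equivalence by Theorem 2. Suppose that it is a homotopy equivalence although $p_1<p_n$. Since $m\ge2$, the space $X_n$ is connected, and hence so is $E$. By parts 1 and 2,
$$\min_iC_i=p_1<C_n\quad\text{for all }C\in E.\tag{10}$$

Put $\mu(x)=\min\{x_1,\dots,x_{n-m}\}$ and define
$$\psi:X_n\to\mathbb R^m\setminus\{0\},\qquad\psi(x)=\big(x_{n-m+1}-\mu(x),\dots,x_n-\mu(x)\big).$$
By (10), $\psi(E)$ avoids the ray $\{(-t,\dots,-t):t\ge0\}$. The complement of this ray is contractible. So $\psi$ is null-homotopic on $E$, and by our assumption also on $X_n$.

However, $\psi$ has a continuous right inverse. It sends $y$ to the vector with $x_1=0$, with $x_i=|y|+i$ for $2\le i\le n-m$, and with last $m$ coordinates $y$. Thus the identity of $\mathbb R^m\setminus\{0\}$ is null-homotopic, a contradiction. ∎

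In particular, for $m\ge2$ and pairwise different processing times, $D$ is connected and $E$ is not.

## 5 The Efficient Set when $n=m+1$ and when $n=4$, $m=2$

Consider Problem A′ with $n=m+1$ and $p_i=m$. After rescaling, Lemma 4(a) gives
$$E=\Big\{C:\ \min_iC_i=m,\ \ \sum_iC_i=m^2+2m\Big\}.$$
This is the boundary of an $m$-simplex. A point of the simplex of [4, Theorem 5] is given by state durations $\tau_1\ge\dots\ge\tau_m\ge0$ with sum $m$, and its completion vector is $(m,\,m+\tau_m,\dots,m+\tau_1)$. The $(m+1)!$ simplices of [4] are therefore the facets of the barycentric subdivision of this boundary. They form an $(m-1)$-sphere, in agreement with Theorem 2.

Now let $n=4$, $m=2$ and $p_i=1$. By Lemma 4(a), the sorted efficient vectors are
$$(1,\ t,\ 3-t,\ 1+t),\qquad1\le t\le\tfrac32.$$
Thus $E$ is a graph with 24 edges. Its vertices are the 6 permutations of $(1,1,2,2)$ and the 12 permutations of $(1,\frac32,\frac32,\frac52)$. The graph is connected and has $24-18+1=7$ independent cycles, which is the value given by (7).

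For two machines and any $n>2$, the space $X_n$ is aspherical by Khovanov [8]. Hence so is the efficient set of Problems A′ and B′.

## 6 Concluding Remarks

Three lines of earlier work are close to this paper.

- *Descriptions of a single class.*
  - The polytopes of [4] and the linear programs of Baptiste et al. [1] and Prot et al. [13] treat one order of the completion times at a time. Lemma 1 is a form of the convexity behind these descriptions.
  - Theorems 1 and 2 describe the union over all orders.
- *Topology of efficient sets.*
  - Peleg [12] and Luc [9] prove contractibility of efficient sets under convexity assumptions.
  - Here the set of feasible vectors is not convex, and $E$ can have homology in many degrees. Lemma 5 is in the spirit of their results, but $E_T$ can be smaller than the efficient set of the convex set $Q_T$.
- *Spaces of concurrent executions.*
  - Meshulam / Raussen [11] identify, up to homotopy, the spaces of all executions of certain concurrent programs with complements of diagonal subspace arrangements.
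  - Their model has no processing times and no optimality condition. In our setting the processing times determine which jobs count in Theorem 1, and whether the retraction of Theorem 2 exists at all.

The facts about $X_h$ that we quote are due to [3] and [8]. Partitions of unity, radial contraction and extension over faces are standard tools of topology.

Two questions remain open. For Problem B′ we have determined the homotopy type of the efficient set. For the larger set of completion vectors of dense open-shop schedules, Corollary 2(b) gives only a lower bound on the homology, and the open shop with arbitrary processing times is not covered. For Problem A with unequal processing times, Theorem 3 shows that $E$ behaves differently, but we do not know its homotopy type.
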